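# Testing median survival contrasts in factorial designs with the smallest possible level error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentized permutation tests for contrasts of median survival times are exact for exchangeable data and asymptotically valid otherwise. We determine how closely a test can keep its level when the groups differ. If the survival densities have Hölder smoothness $s$ near the medians, the optimal worst-case deviation of the type-1 error from the nominal level has the exact order $n^{-s}(\log n)^{-(s+1)}$. No test of positive asymptotic efficiency does better, even without censoring, and only trivial tests are exact. The order is attained for every factorial hypothesis and unknown group-specific censoring by a randomized permutation test. This test is finitely exact under exchangeability, has the asymptotic power of the Wald-type test, and needs no assumption on the pooled distribution.

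## 1 Introduction

When hazards are not proportional, main and interaction effects in a factorial survival study are conveniently expressed through medians. Ditzhaus, Dobler and Pauly (2020) test such effects by permuting a Wald-type statistic. Like other studentized permutation tests (Neuhaus, 1993; Janssen, 1997; Chung and Romano, 2013; Pauly et al., 2015; Ditzhaus, Fried and Pauly, 2019), theirs is exact for exchangeable data and asymptotically valid in general. But the ordinary $\chi^2$ test is asymptotically valid, too. The main reason for permuting is the hope of keeping the level *more accurately* when the groups differ. For medians, this hope rests on simulations, and it has not been known what accuracy is possible.

For one uncensored sample, the randomized sign test is exact. The studentized median reaches a level error of order $n^{-2/3}$ (Hall and Sheather, 1988), and smoothed empirical likelihood improves on this (Chen and Hall, 1993). Contrasts are harder because the null hypothesis leaves the medians unspecified. For differences of quantiles and twice differentiable densities, Goldman and Kaplan (2018) obtain the order $n^{-2/3}\log n$. The bootstrap tests of Horowitz (1998) for median regression approach $n^{-1}$ as the smoothness grows. Neither result covers censoring or gives exactness under exchangeability. Fogarty (2021) improves the accuracy of permutation tests by prepivoting, provided that suitable Edgeworth expansions exist. We know of no rate for permutation tests of censored medians, and of no lower bound for arbitrary tests of median contrasts.

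This paper settles the question in the worst-case sense that Hall and Jing (1995) studied for the mean. For densities of smoothness $s>0$, the best possible level error has the order

$$\epsilon_n=n^{-s}(\log n)^{-(s+1)}.$$

A fully efficient permutation test attains this order (Corollary 1), and no test of positive efficiency improves on it (Theorem 3). For $s=2$, the order $n^{-2/3}\log n$ is thus replaced by $n^{-2}(\log n)^{-3}$. Unknown censoring, full efficiency and exactness under exchangeability all leave the order unchanged.

The reason is a more general fact. Unknown variances, non-normality and lattice effects can be corrected to any polynomial order within the class of exact permutation tests. Only the squared bias of the underlying estimator remains (Theorem 2). For medians, some bias is unavoidable.

Our constructions borrow several ideas. The estimator is a kernel quantile estimator (Padgett, 1986) with a flat-top kernel (Politis and Romano, 1999), deconvolved in the spirit of Stefanski (1989). The correction of its distribution uses an identity of the type of Kotlarski (1967), and it estimates products from independent subsamples as in Robins et al. (2008). The mixed sample in Section 4 adapts the coupling of Chung and Romano (2013). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). A similar logarithmic gain in resolution occurs for binomial mixtures in Vinayak et al. (2019).

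Section 2 describes the model. Section 3 develops a corrected Wald-type test, which Section 4 turns into a permutation test. Section 5 shows optimality and Section 6 discusses the results. The appendix contains the proofs.

## 2 Model and level error

We write a factorial design as $k\ge2$ groups, with $k$ fixed. The survival times $T_{ij}\sim S_i$ and censoring times $C_{ij}\sim G_i$, $j=1,\dots,n_i$, are independent, and $S_i,G_i$ denote survival functions. We observe $X_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=1\{T_{ij}\le C_{ij}\}$, with joint law $P_i$. The study ends at time $1$, so $C_{ij}\le1$.

Let $\mathbf m=(m_1,\dots,m_k)'$ collect the medians $m_i=S_i^{-1}(1/2)$. Hypotheses of no main or interaction effect have the form

$$\mathcal H_0(\mathbf T):\ \mathbf T\mathbf m=\mathbf 0,$$

where $\mathbf T$ is an orthogonal projection of rank $r\ge1$ with $\mathbf T\mathbf 1=\mathbf 0$. We fix $\alpha\in(0,1)$, $s>0$, $R\ge2$ and $\rho,\eta\in(0,1/8]$. The following assumptions describe the model.

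**Assumption 1.** Each $P_i$ belongs to the class $\mathcal F_s$ of laws with the following properties.

- (a) $S$ is continuous and $S(0)=1$. On $[m-\rho,m+\rho]\subset[0,1]$ it has a density $f\ge1/R$.
- (b) Let $l$ be the largest integer below $s$. On this interval, $|f|,\dots,|f^{(l)}|$ and the $(s-l)$-Hölder constant of $f^{(l)}$ are at most $R$.
- (c) $P(X\ge m+\rho)\ge2\eta$.

**Assumption 2.** With $n=n_1+\dots+n_k$, the ratios $n_i/n$ are bounded away from zero.

The censoring distributions may differ and may have atoms, even at the medians. The *level error* of a test $\varphi_n$ with values in $[0,1]$ is

$$\operatorname{err}_n(\varphi_n)=\sup\{|E\varphi_n-\alpha|:\ P_1,\dots,P_k\in\mathcal F_s,\ \mathbf T\mathbf m=\mathbf 0\}.$$

The constant test has no level error, so some power must be required. The Kaplan–Meier median has the asymptotic variance

$$\sigma_i^2=\frac{-1}{4f_i(m_i)^2}\int_0^{m_i}\frac{dS_i}{G_iS_i^2}.$$

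With $\boldsymbol\Sigma=\operatorname{diag}(\sigma_i^2/n_i)$, put

$$\gamma=(\mathbf{Tm})'(\mathbf T\boldsymbol\Sigma\mathbf T)^+\mathbf{Tm}=\sup_{\mathbf 0\ne\mathbf v\in\operatorname{range}\mathbf T}\frac{(\mathbf v'\mathbf m)^2}{\mathbf v'\boldsymbol\Sigma\mathbf v}.\tag{1}$$

The asymptotic power of the Wald-type test is $\beta(\gamma)=P(\chi_r^2(\gamma)>\chi^2_{r;\alpha})$, where $\chi_r^2(\gamma)$ is noncentral and $\chi^2_{r;\alpha}$ is the central $(1-\alpha)$-quantile. We say that $\varphi_n$ has *positive efficiency* if, for some $e>0$,

$$\liminf_{n\to\infty}\ \inf_{P_1,\dots,P_k\in\mathcal F_s}\{E\varphi_n-\beta(e\gamma)\}\ge0.$$

Such a test is asymptotically at least as powerful as the Wald-type test on a fraction $e$ of the data.

Constants $c,C>0$ and all order symbols are uniform over the laws under consideration. We write $O_L(a_n)$ for a random quantity whose $L^q$ norm is $O(a_n)$ for every finite $q$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. Finally, $E^\pi$ is the average over all permutations of a specified sample.

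## 3 The corrected Wald-type test

The construction depends on $\eta$ and on two numbers $\theta\in(0,\min(s,1/2)]$ and $p>s$.

### 3.1 A median estimator with small bias

Consider one sample of size $\nu$, and let $Y(t)$ be the number at risk just before $t$. Let $t_1\le t_2\le\dots$ be the observed event times with $Y(t_j)\ge\eta\nu$, and let $d_j=1/Y(t_j)$ be their Nelson–Aalen increments. Fix an even smooth function $\chi$ that vanishes outside $[-1,1]$ and equals $1$ near $0$. With $\lambda=\log2$ and $\Omega=\frac\eta4(\theta\nu\log\nu)^{1/2}$, define

$$\widetilde m=\sum_jw_jt_j,\qquad w_j=\frac{d_j}{2\pi}\int\chi(\omega/\Omega)\,e^{-\mathrm i\omega\lambda}\prod_{l<j}(1+\mathrm i\omega d_l)\,d\omega.\tag{2}$$

The product is the Kaplan–Meier product with $-1$ replaced by $\mathrm i\omega$. It is almost unbiased for $e^{\mathrm i\omega\Lambda(t)}$, where $\Lambda$ is the cumulative hazard.

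We also need to apply $\widetilde m$ to certain mixtures. For any law of $(X,\delta)$, put $y(t)=P(X\ge t)$ and $\Lambda(t)=\int_0^tP(X\in du,\delta=1)/y(u)$. Given a constant $R_0$, let $\mathcal L_n$ consist of the laws without atoms on $\{\delta=1\}$ for which there are $m$ and $\dot\Lambda\in[1/R_0,R_0]$ such that:

- $\Lambda(m)=\lambda$ and $y(m+\rho/2)\ge2\eta$;
- on $[m-\rho/2,m+\rho/2]\subset[0,1]$, $\Lambda$ has a density with $1/R_0\le\Lambda'\le R_0$ and $|\Lambda'(t)-\dot\Lambda|\le R_0(|t-m|^\theta+n^{-1/4})$.

On $\mathcal F_s$ we take $\dot\Lambda=2f(m)$. Let

$$d(P,P')=\sup_{t,\ a\in\{0,1\}}|P(X\ge t,\delta=a)-P'(X\ge t,\delta=a)|.$$

**Lemma 1.** *For a suitable $R_0$ and all large $n$, the class $\mathcal L_n$ contains $\mathcal F_s$ and every mixture of laws $P_1,\dots,P_k\in\mathcal F_s$ with $\max_{i,j}d(P_i,P_j)\le2n^{-1/4}$.*

Define the influence function

$$\zeta=-\frac1{\dot\Lambda}\Big(\frac{\delta1\{X\le m\}}{y(X)}-\int_0^{X\wedge m}\frac{d\Lambda}y\Big).$$

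It is centred and uniformly bounded. Its variance $\sigma^2=\dot\Lambda^{-2}\int_0^md\Lambda/y$ is bounded away from zero, and on $\mathcal F_s$ it is the variance from Section 2. Write $\bar\zeta$ for its sample mean.

**Proposition 1.** *Let $2\le\nu\le n$.*

- *(a) On $\mathcal L_n$, we have $\widetilde m=m+\bar\zeta+O_L(\nu^{-1/2-\theta/8})$.*
- *(b) On $\mathcal F_s$, we have $|E\widetilde m-m|\le C(\nu\log\nu)^{-(s+1)/2}$.*

### 3.2 Correcting the normal approximation

Put $n_i^\circ=\lceil n_in^{-1/4}\rceil$. For now we use only the *working sample*, the first $n_i-2n_i^\circ$ observations of each group. It is split into a pilot sample of size $2\lceil\sqrt n\rceil$ and a main sample of size $N_i$. With $\widetilde m'$ and $\widetilde m''$ computed from the two halves of the pilot sample, let

$$\widehat\sigma_i^2=\tfrac12\lceil\sqrt n\rceil\,E^\pi(\widetilde m'-\widetilde m'')^2,\qquad\tau_i=\widehat\sigma_i/\sqrt{N_i}.$$

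Here $E^\pi$ permutes the pilot sample, and a value $\widehat\sigma_i=0$ is replaced by $1$. Set

$$b=\frac\theta{32},\qquad L=\Big\lceil\frac{2(p+1)}b\Big\rceil,\qquad D=L(2L+1),\qquad\nu=\Big\lfloor\frac{\min_iN_i}{9DL}\Big\rfloor.$$

The block size $\nu$ is of order $n$ and is common to all groups. Let $\mu_i$ be the mean of $\widetilde m$ for $\nu$ observations from $P_i$.

We now work in one group and drop its index. Put $u=N/\nu$, $M=\lfloor u\rfloor-D$ and $\vartheta=\mu/\tau$. Let $U_1,\dots,U_{M+D}$ be the values of $\widetilde m/\tau$ on disjoint blocks of size $\nu$ of the main sample. They are approximately $\mathcal N(\vartheta,u)$. Their departure from this law is measured by the means of

$$\xi_0(w)=\{\mathrm i(U_1-U_3)+uw\}e^{\mathrm iw(U_1-U_2)+uw^2},\qquad\xi(w)=1-e^{\mathrm iw(U_1-U_2)+uw^2}.$$

Let $\xi_1,\dots,\xi_{L-1}$ be copies of $\xi$, each computed from two further blocks, and put

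$$I(t)=M\int_0^{t/M}\xi_0(w)\sum_{l=0}^{L-1}\xi_1(w)\cdots\xi_l(w)\,dw,\qquad V(t)=\sum_{l=0}^L\frac{(-1)^l}{l!}I_1(t)\cdots I_l(t).$$

Empty products equal $1$, and $I_1,\dots,I_L$ are copies of $I$ on disjoint sets of blocks. Thus $V$ uses $D$ blocks. Let $\bar U$ be the mean of the other $M$ variables $U_j$. Separately, let $\widetilde U$ be the mean of $\widetilde m/\tau$ over $L$ disjoint blocks of size $\lfloor N/L\rfloor$. With $E^\pi$ permuting the main sample, define

$$H(t)=\begin{cases}E^\pi\big[e^{\mathrm it\bar U+(u/M-1)t^2/2}\,V(t)\big],&t^2\le2(p+1)\log n,\\ e^{\mathrm it\widetilde U},&\text{otherwise.}\end{cases}\tag{3}$$

Lemma 3 in the appendix shows that $H(t)$ is close to $e^{\mathrm it\widetilde U}$, while its mean agrees with the characteristic function of $\mathcal N(\vartheta,1)$ to a far higher order.

It remains to combine the groups. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{diag}(\tau_i)\operatorname{range}\mathbf T$, and let $h=n^{-b/(8k)}$. For a standard normal vector $\mathbf Z$, the function

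$$g(\mathbf x)=P\big(\|\boldsymbol\Pi(\mathbf x+h\mathbf Z)\|^2\le(1+h^2)\chi^2_{r;\alpha}\big)$$

smooths the indicator of the acceptance region of the Wald-type test. Fourier inversion on $\mathcal V$ gives $g(\mathbf x)=\int_{\mathcal V}\widehat g(\mathbf t)e^{\mathrm i\mathbf t'\mathbf x}d\mathbf t$ with $|\widehat g(\mathbf t)|\le Ce^{-h^2\|\mathbf t\|^2/2}$. We define $\varphi_0$ as

$$1-\operatorname{Re}\int_{\mathcal V}\widehat g(\mathbf t)\prod_{i=1}^kH_i(t_i)\,d\mathbf t,\tag{4}$$

truncated to $[-1,2]$. Put $\widehat\gamma=\|\boldsymbol\Pi\boldsymbol\vartheta\|^2/(1+h^2)$. Its numerator is (1) with $\mu_i$ and $\tau_i^2$ in place of $m_i$ and $\sigma_i^2/n_i$.

**Theorem 1.** *Suppose Assumption 2. Uniformly over $P_1,\dots,P_k\in\mathcal L_n$:*

- *(a) $E\varphi_0=E\beta(\widehat\gamma)+O(n^{-p})$.*
- *(b) $-n^{-b/4}\le\varphi_0\le1+n^{-b/4}$ outside an event of negligible probability.*
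- *(c) If $P_1=\dots=P_k$, then $E\varphi_0=\alpha+O(n^{-p})$ and $E^\pi\varphi_0=\alpha+O_L(n^{-3b/8})$, where $E^\pi$ permutes the pooled working sample.*

## 4 The permutation test

We call $\varphi$ a permutation test if $0\le\varphi\le1$ and $E^\pi\varphi=\alpha$ for every data set, where all $n$ pairs $(X_{ij},\delta_{ij})$ are permuted. Theorem 1 cannot be applied to permuted data, because they are dependent when the groups differ. We therefore centre $\varphi_0$ with a sample that is almost exactly i.i.d.

**Step 1: the mixed sample.** Let $n'$ be the total size of the working sample. Draw $n'$ independent group labels with probabilities $n_i/n$, conditioned on each label $i$ occurring at most $n_i-n_i^\circ$ times. Replace the $j$-th occurrence of $i$ by the $j$-th observation of group $i$. Treat the result as a pooled working sample and compute $E^\pi\varphi_0$. Let $\varphi^*$ be the average of this value over the labels.

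**Step 2: centring.** The last $n_i^\circ$ observations of each group are still unused. Let $\mathcal C$ be the event that their $k$ empirical laws have pairwise $d$-distance at most $n^{-1/4}$. Define $\varphi_1$ as

$$\alpha+(1-h)\{\varphi_0-\alpha-1_{\mathcal C}(\varphi^*-\alpha)\},\tag{5}$$

truncated to $[0,1]$.

**Step 3: exact calibration.** Permuting all $n$ observations, put $\bar a=E^\pi\varphi_1$ and $\bar c=E^\pi1_{\mathcal C^c}$. If $\bar c>\alpha(1-\alpha)/2$, or if $n$ is too small for the construction, let $\varphi_n^\pi=\alpha$. Otherwise let

$$\varphi_n^\pi=\varphi_1+z\,1_{\mathcal C}\big(1\{\bar a<\alpha\}-\varphi_1\big),$$

with the permutation-invariant number $z$ chosen so that $E^\pi\varphi_n^\pi=\alpha$.

At $z=1$, this average is at most $\alpha/2$ if $\bar a\ge\alpha$, and at least $(1+\alpha)/2$ if $\bar a<\alpha$. Hence the required $z$ exists in $[0,1]$ and satisfies

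$$z\le C|\bar a-\alpha|.\tag{6}$$

**Theorem 2.** *The test $\varphi_n^\pi$ has rejection probability exactly $\alpha$ whenever the observed pairs are exchangeable. Under Assumptions 1 and 2, uniformly,*

$$E\varphi_n^\pi=\alpha+(1-h)\{E\beta(\widehat\gamma)-\alpha\}+O(n^{-p}).\tag{7}$$

*In particular, under $\mathcal H_0(\mathbf T)$,*

$$-Cn^{-p}\le E\varphi_n^\pi-\alpha\le C\Big\{n\max_i(\mu_i-m_i)^2+n^{-p}\Big\}.\tag{8}$$

The proofs of Theorems 1 and 2 use only the expansion in Proposition 1(a), the bounds on $\zeta$ and $\sigma$, and the mixture property in Lemma 1. They therefore apply to any effect measure whose estimator has these properties. For medians, Proposition 1(b) yields the upper bound announced in the introduction.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$\operatorname{err}_n(\varphi_n^\pi)\le C\epsilon_n\qquad\text{and}\qquad\sup_{P_1,\dots,P_k\in\mathcal F_s}|E\varphi_n^\pi-\beta(\gamma)|\to0.$$

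The test does not involve $s$, so one test achieves this for every $s\in[\theta,p)$.

Ditzhaus et al. (2020, Assumption 3) also require the pooled distribution to be regular at its median. For their test, this cannot be dropped. Take a balanced uncensored $2\times2$ design with uniform laws on $[0,1/3]$ in the first row and on $[2/3,1]$ in the second, so that there is no interaction. By the hypergeometric central limit theorem, there is an event of limiting probability $p_0>0$ on which one permuted group has its median and one-sided confidence limit near $2/3$, while the other three have both near $1/3$. On this event their statistic with the one-sided variance estimator diverges. For $\alpha<p_0$, the critical value therefore diverges and the rejection probability tends to zero.

## 5 Optimality

Fix censoring distributions with $G_i(3/4)\ge6\eta$. This includes the case of no censoring before time $1$. Both results below hold even if the $G_i$ are known.

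The first shows that exactness cannot be extended to the whole null hypothesis. It is a counterpart for medians of the non-existence results of Linnik (1968) for the Behrens–Fisher problem.

**Proposition 2.** *Fix any sample sizes. Suppose that $E\varphi=\alpha$ whenever $P_1,\dots,P_k\in\mathcal F_s$ have equal medians. Then $E\varphi=\alpha$ for all absolutely continuous survival distributions on $[0,1]$, whatever their medians.*

The second matches Corollary 1.

**Theorem 3.** *Suppose Assumption 2. Every sequence of tests of positive efficiency satisfies*

$$\liminf_{n\to\infty}\operatorname{err}_n(\varphi_n)/\epsilon_n>0.$$

In the proof, one distribution function oscillates with a period of order $(n\log n)^{-1/2}$. The data cannot reveal whether the median lies on a crest or in a trough. A test with a smaller level error would therefore have a power function without curvature at the null hypothesis.

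## 6 Summary and discussion

For contrasts of median survival times, the optimal level error has the order $n^{-s}(\log n)^{-(s+1)}$, and a permutation test attains it without asymptotic loss of power. The order depends only on the smoothness of the survival densities near the medians. In particular, the exactness of the one-sample sign test has no nontrivial analogue for two or more groups.

The optimal test serves as a theoretical benchmark. It is randomized, it involves nested permutation averages, and its constants are large. We make no claim about its behaviour in small clinical trials. Nor have we determined the order of the level error of the ordinary studentized permutation test under a regular pooled distribution. Finding that order, and a simple statistic that comes close to the benchmark, are natural next steps.

# Appendix

## A Proof of Lemma 1

On $\mathcal F_s$ we have $\Lambda'=f/S$ and $S\ge2\eta$ on $[m-\rho,m+\rho]$. There, $\Lambda'$ is bounded above and below and is uniformly $\theta$-Hölder. Hence $\mathcal F_s\subset\mathcal L_n$.

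Let $\bar P=\sum_ia_iP_i$ be a mixture as in the lemma. On $[0,m_1+\rho]$, the functions $y_i$ and $\bar y$ are at least $\eta$ and differ by $O(n^{-1/4})$. Integration by parts shows that the cumulative hazards also differ by $O(n^{-1/4})$ there. Since $\Lambda_1'\ge1/R$ near $m_1$, they all reach $\lambda$ within $O(n^{-1/4})$ of $m_1$. Within $\rho/2$ of the median $\bar m$ of the mixture, we thus have $\bar y\ge2\eta$ and

$$\bar\Lambda'=\sum_i\frac{a_iy_i}{\bar y}\Lambda_i'=\sum_ia_i\Lambda_i'+O(n^{-1/4}).$$

The claim follows with $\dot\Lambda=\sum_ia_i\Lambda_i'(\bar m)$. ∎

## B Proof of Proposition 1

We may assume that $\nu$ is large. In this section, negligibility refers to $\nu$. Put $\Gamma=\exp\{2\Omega^2/(\eta^2\nu)\}=\nu^{\theta/8}$.

### B.1 The weights

Let $A_j=d_1+\dots+d_j\le1/\eta$ and

$$K_j(x)=\frac1{2\pi}\int\chi(\omega/\Omega)e^{\mathrm i\omega x}\prod_{l\le j}(1+\mathrm i\omega d_l)\,d\omega,$$

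so that $w_j=d_jK_{j-1}(-\lambda)$. Write the product as $e^{\mathrm i\omega A_j}R_j(\omega)$. For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$. Since $\sum_ld_l^2\le1/(\eta^2\nu)$, it follows that $|R_j|\le\Gamma$ on the complex disc $|\omega|\le2\Omega$. Cauchy's estimates and $q$ integrations by parts give

$$|K_j(x)|\le C_q\Gamma\Omega(1+\Omega|x+A_j|)^{-q}\quad\text{for every }q.\tag{9}$$

As $\Omega d_j\le1$, comparison with an integral yields $\sum_j|w_j|\le C\Gamma$.

Next, $K_j-K_{j-1}=d_jK_{j-1}'$. Put $a_j=\int_{-\lambda}^\infty K_j(x)dx$ and $a_j'=\int_{-\lambda}^\infty(x+\lambda)K_j(x)dx$. Then $a_{j-1}-a_j=w_j$ and $a'_{j-1}-a'_j=d_ja_{j-1}$. If $j^*$ is the last index, summation by parts gives

$$\sum_jw_j=a_0-a_{j^*},\qquad\sum_jw_jA_j=a_0'-a'_{j^*}-A_{j^*}a_{j^*}.$$

The kernel $K_0$ has integral one, and all its higher moments vanish. By (9), for any fixed $c>0$,

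$$\sum_jw_j-1\quad\text{and}\quad\sum_jw_j(A_j-\lambda)\quad\text{are negligible if }A_{j^*}\ge\lambda+c.\tag{10}$$

### B.2 Part (a)

Let $N(t)$ count the observed events, and put $J(t)=1\{Y(t)\ge\eta\nu\}$ and $t^*=m+\rho/2$. Note that $\lambda+c\le\Lambda(t^*)\le C$. On $[0,t^*]$, the processes $\mathcal M=N-\int Yd\Lambda$ and $\mathcal D=\int(J/Y)\,d\mathcal M$ are martingales (Andersen et al., 1993).

We use Bernstein's inequality (Shorack and Wellner, 1986, Appendix B). It states that a martingale starting at zero, with jumps at most $a$ and predictable variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2ax/3)\}$.

Put $\ell=\nu^{-1/2+\theta/8}$. Each of the following fails with probability at most $Ce^{-c\nu\ell^2}$:

1. $\sup|Y/\nu-y|\le\ell$.
2. $\sup_{t\le t^*}|\mathcal D(t)|\le\ell$.
3. $|\mathcal D(t)-\mathcal D(m)|\le\ell^{3/2}$ whenever $|\Lambda(t)-\lambda|\le2\ell$.
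4. $|\mathcal D(m)+\dot\Lambda\bar\zeta|\le\ell^2$.

The first is the Dvoretzky–Kiefer–Wolfowitz inequality. For the second and third, take $a=C/\nu$, with $v=C/\nu$ and $v=C\ell/\nu$ respectively. The quantity in the fourth is $\int_0^m\{J/Y-1/(\nu y)\}d\mathcal M$. On the first event we may multiply its integrand by the predictable indicator $1\{|Y/\nu-y|\le\ell\}$. Then $a=C\ell/\nu$ and $v=C\ell^2/\nu$ apply.

Work on the intersection of the four events. There $J=1$ on $[0,t^*]$, so $A_j=\Lambda(t_j)+\mathcal D(t_j)$ for $t_j\le t^*$, and (10) applies. Up to a negligible term,

$$\widetilde m-m-\bar\zeta=\sum_jw_j\{t_j-m-\bar\zeta-(A_j-\lambda)/\dot\Lambda\}.$$

All braces are bounded. By (9), the indices with $|A_j-\lambda|>\ell$ have negligible total absolute weight. They include all $j$ with $t_j>t^*$. For the other indices we have $|\Lambda(t_j)-\lambda|\le2\ell$. Since $n^{-1/4}\le\ell^\theta$, the definition of $\mathcal L_n$ gives

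$$\dot\Lambda(t_j-m)=\Lambda(t_j)-\lambda+O(\ell^{1+\theta})=A_j-\lambda+\dot\Lambda\bar\zeta+O(\ell^{1+\theta}).$$

The sum is therefore $O(\Gamma\ell^{1+\theta})=O(\nu^{-1/2-\theta/8})$. On the exceptional event, which has negligible probability, $|\widetilde m|\le C\Gamma$. This proves (a).

### B.3 Part (b)

Put $Z_t(\omega)=\prod_{t_j\le t}(1+\mathrm i\omega d_j)$. For $|\omega|\le\Omega$, the process $Z_t(\omega)\exp(-\mathrm i\omega\int_0^tJd\Lambda)$ is the stochastic exponential of $\mathrm i\omega\mathcal D$. It is bounded by $\Gamma$, so it has mean one. On $\{J(t)=1\}$ the integral equals $\Lambda(t)$, and $P(J(t^*)=0)$ is negligible. Hence $E[J(t)Z_{t-}(\omega)]-e^{\mathrm i\omega\Lambda(t)}$ is negligible, uniformly in $t\le t^*$.

By B.2, the terms of (2) with $t_j>t^*$ have negligible mean. The other terms form the integral of a bounded predictable process with respect to $N$. Replacing $dN$ by $Yd\Lambda$ shows that, up to a negligible term,

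$$E\widetilde m=\int_0^{t^*}tK_0(\Lambda(t)-\lambda)\,d\Lambda(t)=\int_{-\lambda}^{\Lambda(t^*)-\lambda}Q(\lambda+x)K_0(x)\,dx,$$

where $Q$ is the generalized inverse of $\Lambda$. By the inverse function theorem, $Q$ has a uniformly bounded Hölder norm of order $s+1$ on a fixed neighbourhood of $\lambda$. Elsewhere it is bounded. So $Q(\lambda+x)$ differs from its Taylor polynomial by at most $C|x|^{s+1}$ on the whole range. The polynomial contributes $Q(\lambda)=m$, up to negligible tails. The remainder contributes at most $C\int|x|^{s+1}|K_0(x)|dx=C\Omega^{-(s+1)}$. ∎

## C Proof of Theorem 1

For an i.i.d. sample, $E^\pi$ preserves expectations and does not increase $L^q$ norms. We need a permutation central limit theorem with a rate, which we derive from the coupling of Hájek (1960).

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. and uniformly bounded, with mean $0$ and variance $1$. Take a bounded number of disjoint index sets, of sizes $a_jN$. Let $B_j$ be $N^{-1/2}$ times the sum over the $j$-th set, and let $B_+=N^{-1/2}\sum_l\zeta_l$. Suppose that $F$ and its derivatives up to order three are bounded by $K(1+\|\mathbf x\|)^L$. Then*

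$$E^\pi F(\mathbf B)=E_{\mathbf G}F(\mathbf aB_++\mathbf G)+O_L(KN^{-1/4}),\qquad\mathbf G\sim\mathcal N(\mathbf 0,\operatorname{diag}(\mathbf a)-\mathbf a\mathbf a').$$

*Proof.* Take the index sets to be consecutive, and generate the permutation from the ranks of independent uniform variables. Let $e_{lj}$ indicate that the $l$-th uniform variable lies in the $j$-th of the consecutive intervals of lengths $a_j$. These indicators disagree with membership in the permuted sets for $O_L(\sqrt N)$ indices, because each boundary contributes one binomial deviation. The $\zeta_l$ are independent of the uniform variables. By Hoeffding's inequality, the permuted vector $\mathbf B$ therefore equals

$$\mathbf aB_++N^{-1/2}\sum_l\zeta_l(\mathbf e_l-\mathbf a)+O_L(N^{-1/4}).$$

Given the data, the middle term is a sum of independent centred vectors of size $O(N^{-1/2})$. Its covariance is that of $\mathbf G$ times $N^{-1}\sum_l\zeta_l^2=1+O_L(N^{-1/2})$. Lindeberg's replacement by Gaussian vectors costs at most $CK(1+|B_+|)^LN^{-1/2}$. The mean value theorem and Hölder's inequality handle the remainder and the covariance factor. ∎

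Apply Proposition 1(a) and Lemma 2, with $F(\mathbf x)=(x_1-x_2)^2$, to a pilot sample. This gives $\widehat\sigma_i^2=\sigma_i^2+O_L(n^{-2b})$. Hence

$$\max_i|\widehat\sigma_i-\sigma_i|\le n^{-b}\tag{11}$$

fails with negligible probability. We condition on pilot samples satisfying (11). In each group, form $B_j$ and $B_+$ from the values of $\zeta/\sigma$ in the main sample.

**Lemma 3.** *Uniformly in $|t|\le n^{b/6}$,*

$$EH(t)=e^{\mathrm it\vartheta-t^2/2}+O(n^{-p-1}),\qquad H(t)=e^{\mathrm it(\vartheta+B_+)}+O_L(n^{-b/2}).$$

*Proof.* The numbers $u$ and $M$ are bounded, with $M\ge8DL$ and $u\le M+D+1\le2M$. Proposition 1(a) and (11) give

$$U_j=\vartheta+uB_j+O_L(n^{-b}),\qquad\widetilde U=\vartheta+B_++O_L(n^{-b}).\tag{12}$$

*Large frequencies.* Let $t^2>2(p+1)\log n$. The second claim follows from (12). The variable $\widetilde U$ is a sum of $L$ independent terms. Applying Proposition 1(a) and Lindeberg's replacement to each of them gives

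$$|Ee^{\mathrm it\widetilde U}|\le\{e^{-t^2/(2L)}+Cn^{-b}(1+|t|)^3\}^L\le Cn^{-p-1},$$

because $bL/2\ge p+1$. Also $e^{-t^2/2}\le n^{-p-1}$, which proves the first claim.

*Small frequencies: the mean.* Now let $t^2\le2(p+1)\log n$. The choice of constants ensures

$$\Big(\frac uM-1\Big)\frac{t^2}2+L^2\frac{ut^2}{M^2}\le\frac{2Dt^2}M\le\frac b4\log n.\tag{13}$$

Define $\varrho$ by $Ee^{\mathrm iw(U_1-\vartheta)}=e^{-uw^2/2}(1+\varrho(w))$. Apply (12) and Lindeberg's replacement to the functions $e^{\mathrm iwx}$ and $xe^{\mathrm iwx}$. For $|w|\le|t|/M$, this gives

$$|\varrho(w)|+|\varrho'(w)|\le Cn^{-b}(1+|w|)^4e^{uw^2/2}\le Cn^{-3b/4}(\log n)^2.$$

The $U_j$ are i.i.d. with mean exactly $\vartheta$. Therefore

$$E\xi_0(w)=\varrho'(w)\overline{(1+\varrho(w))},\qquad E\xi(w)=1-|1+\varrho(w)|^2,$$

and so $\varrho'/(1+\varrho)=E\xi_0\sum_{l\ge0}(E\xi)^l$. By independence of the blocks,

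$$EI(t)=M\log(1+\varrho(t/M))+O(n^{-bL/2})=O(n^{-b/2}),$$

$$EV(t)=\sum_{l=0}^L\frac{(-EI(t))^l}{l!}=(1+\varrho(t/M))^{-M}+O(n^{-p-1}).$$

The other factor in (3) is independent of $V(t)$ and has mean $e^{\mathrm it\vartheta-t^2/2}(1+\varrho(t/M))^M$. This proves the first claim. For exactly $\mathcal N(\vartheta,u)$ variables we have $\varrho=0$, and the calculation has no error.

*Small frequencies: the approximation.* Write the bracket in (3) as $F_t(U_1,\dots,U_{M+D})$. Since $V$ involves only differences, $F_t(\mathbf x+x_0\mathbf 1)=e^{\mathrm itx_0}F_t(\mathbf x)$. Each term of $V$ contains at most $L^2$ factors of type $\xi$ or $\xi_0$, at most $L$ of them of the second type. By (13), $F_t$ and its first three derivatives are bounded by $Cn^{b/2}(1+\|\mathbf x\|)^L$. Now (12) and Lemma 2 with $a_j=1/u$ give

$$H(t)=e^{\mathrm it(\vartheta+B_+)}\,EF_t(u\mathbf G)+O_L(n^{-b/2}).$$

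Let $Z$ be standard normal and independent of $\mathbf G$. Then $Z\mathbf 1+u\mathbf G$ has i.i.d. $\mathcal N(0,u)$ entries. The error-free case above yields

$$e^{-t^2/2}=EF_t(Z\mathbf 1+u\mathbf G)=e^{-t^2/2}EF_t(u\mathbf G).$$

Thus $EF_t(u\mathbf G)=1$. ∎

We turn to the theorem. We have $\int|\widehat g|\le Ch^{-r}\le Cn^{b/8}$, and the region $\|\mathbf t\|>n^{b/6}$ contributes negligibly to (4). The groups are independent. By Lemma 3, the conditional mean of (4) is

$$1-E_{\mathbf Z}\,g(\boldsymbol\vartheta+\mathbf Z)+O(n^{-p})=\beta(\widehat\gamma)+O(n^{-p}).$$

Moreover, with $\mathbf B_+$ collecting the variables $B_+$ of the $k$ groups, (4) equals

$$1-g(\boldsymbol\vartheta+\mathbf B_+)+O_L(n^{-3b/8}).\tag{14}$$

This proves (b) and shows that the truncation changes the mean negligibly. Since $\varphi_0$ is bounded, the failure of (11) also contributes negligibly. This proves (a).

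For (c), the common block size makes all $\mu_i$ equal. Hence $\boldsymbol\Pi\boldsymbol\vartheta=\mathbf 0$, which gives the first claim.

Let $\boldsymbol\Pi_0$ and $g_0$ be defined with the common $\sigma$ in place of the $\widehat\sigma_i$. Under (11), $\|\boldsymbol\Pi-\boldsymbol\Pi_0\|\le Cn^{-b}$. Also, $g(\mathbf x)$ is a $C/h$-Lipschitz function of $\|\boldsymbol\Pi\mathbf x\|$. So (14) gives, unconditionally,

$$\varphi_0=1-g_0(\mathbf B_+)+O_L(n^{-3b/8}).$$

Apply Lemma 2 to the pooled working sample, with the main samples as index sets, $F(\mathbf x)=g_0((x_i/\sqrt{a_i})_i)$ and $K=Ch^{-3}$. Since $\mathbf T\mathbf 1=\mathbf 0$, the projection $\boldsymbol\Pi_0$ annihilates $(\sqrt{a_i})_i$. It therefore maps $((a_iB_++G_i)/\sqrt{a_i})_i$ to a standard normal vector on its range. The Gaussian expectation in Lemma 2 equals $1-\alpha$, and $h^{-3}n^{-1/4}\le n^{-3b/8}$. ∎

## D Proofs of Theorem 2 and Corollary 1

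Exactness follows from $E^\pi\varphi_n^\pi=\alpha$. To prove (7), let $\bar P=\sum_i(n_i/n)P_i$, and let $\bar E$ denote expectation when all observations are i.i.d. from $\bar P$.

The unordered pooled sample has the law of a sample from $\bar P$ conditioned on its component counts being $(n_1,\dots,n_k)$. These counts form a mode of the multinomial distribution, so they have probability at least $(n+1)^{-k}$. Thus, for every statistic $F\ge0$,

$$E(E^\pi F)\le(n+1)^k\bar EF.\tag{15}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality for $X+2\delta$, the empirical laws in Step 2 are within $n^{-1/4}/2$ of the true laws, except with negligible probability. This holds for arbitrary laws. By (15), $E\bar c$ is negligible, so the case $\varphi_n^\pi=\alpha$ in Step 3 can be ignored.

*Case 1: $\max d(P_i,P_j)>2n^{-1/4}$.* Then $\mathcal C$ has negligible probability. As $n^{-b/4}=o(h)$, Theorem 1(b) shows that (5) is truncated only with negligible probability. Outside these events, $\varphi_n^\pi=\alpha+(1-h)(\varphi_0-\alpha)$. Theorem 1(a) gives (7).

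*Case 2: $\max d(P_i,P_j)\le2n^{-1/4}$.* Then $\bar P\in\mathcal L_n$ by Lemma 1. Without conditioning, label $i$ in Step 1 has expected count at most $n_i-2n_i^\circ+2$. By Hoeffding's inequality, the conditioning removes an event of probability at most $Ce^{-c\sqrt n}$. The mixed sample is therefore i.i.d. from $\bar P$, up to a negligible total variation distance. Theorem 1(c) and Jensen's inequality give

$$E\varphi^*=\alpha+O(n^{-p}),\qquad\varphi^*=\alpha+O_L(n^{-3b/8}).$$

Again (5) is truncated only with negligible probability, and the same holds under $\bar E$. The event $\mathcal C$ is independent of $\varphi^*$. Hence $E\varphi_1$ equals the right side of (7).

By (6), it remains to show that $E|\bar a-\alpha|$ is negligible. Permute all $n$ observations at random. For fixed labels, both the mixed sample and the working sample are then uniformly random ordered selections of $n'$ observations. So $E^\pi\varphi^*=E^\pi\varphi_0$, and

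$$\bar a-\alpha=E^\pi\big[\varphi_1-\alpha-(1-h)(\varphi_0-\varphi^*)\big].$$

The bracket is bounded, and it vanishes unless $\mathcal C$ fails or (5) is truncated. Both events have negligible probability under $\bar E$. Now (15) completes the proof of (7).

The Poisson mixture representation of $\chi^2_r(x)$ gives $0\le\beta(x)-\alpha\le x/2$. Under $\mathcal H_0(\mathbf T)$ and (11), formula (1) gives $\widehat\gamma\le Cn\|\boldsymbol\mu-\mathbf m\|^2$. This proves (8).

By Proposition 1(b), $n\|\boldsymbol\mu-\mathbf m\|^2\le C\epsilon_n$. Since $p>s$, the first claim of Corollary 1 follows. For general $\mathbf m$, (1) and (11) give $\widehat\gamma^{1/2}=(1+o(1))\gamma^{1/2}+o(1)$ uniformly. As $\beta$ is continuous and tends to one at infinity, (7) yields the second claim. ∎

## E Proof of Proposition 2

Here and in Appendix F, we integrate the test over the censoring times and regard it as a function of the survival times. Fix a smooth function $\psi$ with compact support in $(0,1)$ that equals $1$ on $[1/4,3/4]$.

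By approximation in total variation, it suffices to consider distribution functions $F_i$ with smooth densities on $[0,1]$. Choose distinct, sufficiently small numbers $x_{aj}$, $0\le a,j\le n$. Choose smooth functions $w_i$ with $w_i(t)=a(F_i(t)-t)$ at each point $t=1/2+x_{aj}$. Consider

$$F_i^{x,v}(t)=t+v(F_i(t)-t)-\psi(t)\{x+\varepsilon w_i(t)\}.$$

The integral of $\varphi$ against the corresponding product of signed measures is a polynomial of degree at most $n$ in $(x,v)$.

For small $\varepsilon>0$ and $(x,v)=(x_{aj},a\varepsilon)$, all $k$ laws belong to $\mathcal F_s$ and have median $1/2+x_{aj}$. The polynomial thus equals $\alpha$ at $n+1$ points on each of the $n+1$ lines $v=a\varepsilon$. It is therefore identically $\alpha$. Put $(x,v)=(0,1)$ and let $\varepsilon\to0$. ∎

## F Proof of Theorem 3

Number the groups so that the first column of $\mathbf T$ is nonzero. For small constants $c_1,c_2>0$, put

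$$J=\lceil(s+1)\log n\rceil,\qquad\Delta=c_1(nJ)^{-1/2},\qquad\varepsilon=c_2\Delta^{s+1}.$$

Then $n\varepsilon^2$ has the exact order $\epsilon_n$. For $|x|\le J\Delta$ and $|v|\le n^{-1/2}$, define distribution functions on $[0,1]$ by

$$F_1(t)=t-\psi(t)\Big\{x+v-\varepsilon\sin\frac{2\pi(t-1/2)}{3\Delta}\Big\},\qquad F_i(t)=t-x\psi(t)\quad(i\ge2).$$

Their densities tend uniformly to $1$. On $[1/4,3/4]$, the Hölder norm of $f_i-1$ is at most $Cc_2$. So all these laws belong to $\mathcal F_s$ for large $n$. The medians satisfy

$$m_2=\dots=m_k=\tfrac12+x,\qquad|m_1-\tfrac12-x-v|\le\varepsilon.\tag{16}$$

If $x=j\Delta$ for an integer $j$ and $v=\varepsilon\sin(2\pi j/3)$, all medians are equal.

**Smoothness of the power.** Let $q_n(x,v)$ be the rejection probability. Changing $x$ by $x'$ multiplies the joint density by $\prod_{l=1}^n(1+x'g_l)$. Here the variables $g_l=-\psi'/f$, evaluated at the survival times, are independent, centred and bounded by $C_1=2\sup|\psi'|$. Their $d$-th elementary symmetric polynomial has second moment at most $\binom ndC_1^{2d}$. The same argument applies to $v$. In either variable, the $d$-th Taylor coefficient of $q_n$ is thus bounded by

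$$(C_1^2n)^{d/2}/\sqrt{d!}.\tag{17}$$

**Three indistinguishable priors.** Let $W$ be a sum of $J$ independent variables, each uniform on $\{-1,0,1\}$. The function $Ez^W=\{(z^{-1}+1+z)/3\}^J$ vanishes to order $J$ at $z=e^{\pm2\pi\mathrm i/3}$. Hence conditioning on the residue of $W$ modulo $3$ does not change its moments of order below $J$.

Put $Q_n(z)=Eq_n(W\Delta,z/\sqrt n)$ for $|z|\le1$. Choose $c_1$ with $eC_1^2c_1^2\le e^{-2}$. Expanding $q_n$ around $x=0$ and using (17), we obtain for each residue $a$

$$\big|E[q_n(W\Delta,z/\sqrt n)\mid W\equiv a]-Q_n(z)\big|\le2\sum_{d\ge J}\Big(\frac{eC_1^2nJ^2\Delta^2}d\Big)^{d/2}\le4e^{-J}\le4n^{-s-1}.$$

Let $z_n=\sqrt{3n}\,\varepsilon/2$, which tends to zero. For $a\in\{-1,0,1\}$ and $z=az_n$, every law with $W\equiv a$ satisfies $\mathcal H_0(\mathbf T)$. Therefore

$$|Q_n(az_n)-\alpha|\le\operatorname{err}_n(\varphi_n)+4n^{-s-1},\qquad a=-1,0,1.\tag{18}$$

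**Conclusion.** Suppose that $\operatorname{err}_n(\varphi_n)=o(\epsilon_n)$ along a subsequence. By (18), $Q_n(0)\to\alpha$ and

$$\frac{Q_n(z_n)-2Q_n(0)+Q_n(-z_n)}{z_n^2}\to0.$$

By (17), the first three derivatives of $Q_n$ are uniformly bounded. The Arzelà–Ascoli theorem gives a further subsequence along which $Q_n$ converges in $C^2[-1,1]$. Its limit $Q$ satisfies $Q(0)=\alpha$ and $Q''(0)=0$.

On the other hand, (1) and (16) give $\gamma\ge cz^2-o(1)$ at $v=z/\sqrt n$, uniformly in $x$. Positive efficiency implies $Q(z)\ge\beta(c'z^2)$ for some $c'>0$. The Poisson mixture representation gives

$$\beta'(0)=\tfrac12\{P(\chi^2_{r+2}>\chi^2_{r;\alpha})-\alpha\}>0.$$

Hence $Q''(0)>0$, a contradiction. ∎
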